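# Consistency Theory of Nonparametric Classification with Many Attributes and Incomplete Q-Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The calibration-free theory of the general nonparametric classification (GNPC) method requires many single-attribute items for each of the $K$ attributes, and a sample containing all $2^K$ attribute profiles. We show that neither is needed when $K$ is large, and we determine what is needed instead.

We consider monotone models with a known Q-matrix, boundedly many attributes per item, and attribute effects bounded below. Profiles are randomly sampled, and no attribute is nearly determined by the others. Let $\nu_k$ be the largest number of items requiring attribute $k$ such that no two share another attribute. The minimax fraction of misclassified attributes tends to zero if and only if two conditions hold: the sample size $N$ diverges, at any rate relative to $K$, and $\nu_k$ diverges for all but a vanishing fraction of the attributes. The modified GNPC method, applied to a subtest, is then consistent.

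When every $\nu_k$ and every column sum of the Q-matrix has order $\nu$, the minimax error decays as $\exp\{-\Theta(\min(\nu,N))\}$. For such tests, order $\log K$ subjects and order $\log K$ items per attribute are necessary and sufficient for recovering whole profiles. For a class of random Q-matrices, a nearly linear-time algorithm succeeds at these sizes.

## 1 Introduction

Cognitive diagnosis models (CDMs) explain test responses through binary latent attributes, such as the skills a student has mastered. A Q-matrix records which attributes each item requires. Parametric examples include the DINA model (Junker and Sijtsma, 2001), the DINO model (Templin and Henson, 2006) and the GDINA model (de la Torre, 2011).

Nonparametric methods were developed for samples too small to calibrate such models. The main examples are the nonparametric classification (NPC) method of Chiu and Douglas (2013), the GNPC method of Chiu, Sun and Bian (2018), and its modification by Ma, de la Torre and Xu (2023). Early GNPC theory assumed a consistent initial classification or a calibration sample (Chiu and Köhn, 2019; Ma et al., 2023). Cui, Liu and Xu (2023) removed that assumption for a fixed number $K$ of attributes. Gu and Xu (2023) analyzed a joint maximum likelihood estimator with growing $K$.

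Both calibration-free results require every one of the $2^K$ profiles to occur in the sample. This excludes a class of thirty students assessed on five skills. It also excludes the study of Liu, Xu and Gu (2026), which has 2,765 respondents and 28 attributes. Both results also require many single-attribute items for every attribute. That requirement appears unavoidable, because a DINA test distinguishes all profiles only if its Q-matrix is complete, that is, contains an identity submatrix (Chiu, Douglas and Li, 2009).

In this article, we characterize the tests and sample sizes that permit consistent classification. We assume boundedly many attributes per item, monotone item responses with effects bounded below, and conditional mastery probabilities bounded away from zero and one. The dependence among attributes is otherwise arbitrary and unknown.

Theorems 1 and 2 give an error bound for every such Q-matrix, and a necessary and sufficient condition for attribute-wise consistency. The condition involves neither single-attribute items nor any relation between $N$ and $K$. Theorem 3 gives the optimal error exponent, up to constants, for balanced tests. Theorem 4 gives a nearly linear-time method for random tests.

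Section 2 describes the model and earlier work. Section 3 states the results, Section 4 discusses their limits, and the supplementary material contains the proofs.

## 2 Model Setup and Nonparametric Methods

The data form an $N\times J$ binary matrix $\mathbf R=(R_{ij})$. Subject $i$ has profile $\alpha_i\in\{0,1\}^K$, and these profiles are the rows of $\mathbf A$. The Q-matrix $\mathbf Q=(q_{jk})$ is known. Item $j$ requires the attributes in $\mathcal K_j=\{k:q_{jk}=1\}$, and throughout $1\le|\mathcal K_j|\le d$. An item is *pure* if $|\mathcal K_j|=1$. Given $\mathbf A$, the responses are independent with $\mathbb P(R_{ij}=1\mid \mathbf A)=\theta_j(\alpha_i)$.

**Monotone CDMs.** We call $\Theta=(\theta_1,\dots,\theta_J)$ *monotone* if each $\theta_j:\{0,1\}^K\to[0,1]$ depends only on the coordinates in $\mathcal K_j$ and is nondecreasing in each. In the DINA model, $\theta_j$ is an increasing function of $\min_{k\in\mathcal K_j}\alpha_k$. In the DINO model, the maximum replaces the minimum. Different items may follow different models.

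**The modified GNPC method.** The estimator $(\widehat{\mathbf A},\widehat\Theta)$ is any minimizer of
$$\ell(\mathbf A,\Theta)=\sum_{i=1}^N\sum_{j=1}^J\{R_{ij}-\theta_j(\alpha_i)\}^2$$
over all $\mathbf A$ and all monotone $\Theta$. With superscript $0$ marking true values, the attribute-wise and pattern-wise risks of a classifier are
$$\mathcal R=\frac1{NK}\sum_{i,k}\mathbb P(\widehat\alpha_{ik}\ne\alpha^0_{ik}),\qquad \mathcal R_{\rm pat}=\frac1N\sum_i\mathbb P(\widehat\alpha_i\ne\alpha_i^0)\le K\mathcal R .$$

**Limitations of existing consistency results.** Cui et al. (2023) fix $K$ and assume that each attribute has at least $\delta_JJ$ pure items. Their misclassification rate is $o_p\{(\log J)^{\tilde\epsilon}/(\delta_J\sqrt J)\}$. Their proof, like that of Gu and Xu (2023), reads the attribute labels off the pure items.

Pure items have been avoided for other questions. Köhn and Chiu (2017) assess completeness for a specified CDM. Lee and Gu (2025) and Lin and Xu (2026) study identification from the population distribution. Chen, Li and Zhang (2020) treat continuous factors with a known link. Group testing (Aldridge, Johnson and Scarlett, 2019) and the inversion of random local functions (Bogdanov and Qiao, 2012) recover binary vectors when the response functions are known. Here each item has its own unknown response function, the design is arbitrary, and the sample may contain no profile twice.

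## 3 Main Results

We use two assumptions, with constants $\Delta\in(0,1]$ and $\kappa\in(0,1/2]$. Write $\alpha^{k\to b}$ for $\alpha$ with coordinate $k$ set to $b$.

**Assumption 1.** $\Theta^0$ is monotone, and for every $j$ and every $k\in\mathcal K_j$,
$$\max_\alpha\{\theta_j^0(\alpha^{k\to1})-\theta_j^0(\alpha^{k\to0})\}\ge\Delta .$$

**Assumption 2.** The profiles are independent draws from one distribution, under which
$$\kappa\le\mathbb P(\alpha_k=1\mid\alpha_l,\ l\ne k)\le1-\kappa\quad\text{for every }k .$$

Assumption 1 asks that a required attribute matter for at least one configuration of the others. It therefore covers DINA and DINO items. For fixed $K$, Assumption 2 amounts to a positive lower bound on the profile probabilities. For large $K$, it allows strong dependence. For example, it covers higher-order models (de la Torre and Douglas, 2004) whose mastery probabilities lie in $[\kappa,1-\kappa]$. The same condition is used in learning graphical models (Klivans and Meka, 2017).

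**Definition 1.** For $k\in\mathcal K_j$, the *petal* of item $j$ at $k$ is $P_{jk}=\mathcal K_j\setminus\{k\}$. A *sunflower* for $k$ is a set of items requiring $k$ whose petals at $k$ are pairwise disjoint. Let $\nu_k$ be the largest size of a sunflower for $k$, and let
$$\omega(\nu)=K^{-1}\,|\{k:\nu_k<\nu\}| .$$

Pure items have empty petals. Hence $\nu_k$ lies between the number of pure items for $k$ and that number plus $K-1$. A greedy scan finds a sunflower of size at least $\nu_k/d$.

Positive constants $C,C_0,c$ depend only on $d,\Delta,\kappa$, and on $B$ where it appears. They never depend on $N$, $J$ or $K$.

### 3.1 Consistency Results for General Q-Matrices

**Theorem 1 (Error of the modified GNPC method).** *Under Assumptions 1 and 2, for every $\mathbf Q$, every $N$ and every integer $\nu\ge1$, the modified GNPC estimator satisfies*
$$\mathcal R\le C\Big\{\omega(\nu)+\exp(-c\nu^{1/d})+\frac\nu N+\frac{J}{NK\nu}\Big\}.$$

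The integer $\nu$ enters only the analysis. For fixed $K$, the choice $\nu=\lfloor\sqrt J\rfloor$ gives consistency when $\delta_J\sqrt J\ge1$, $J\to\infty$ and $J=o(N^2)$. This recovers the consistency statement of Cui et al. (2023) for sampled profiles.

The last term can be removed by discarding items. Let $\mathcal R^*$ be the minimax attribute-wise risk over all models satisfying Assumptions 1 and 2, for given $\mathbf Q$ and $N$.

**Theorem 2 (Necessary and sufficient condition).** *Let $\Delta\le1/(2d)$. For every $\mathbf Q$ and $N$,*
$$\frac12\max\Big\{2^{-N},\ \frac1K\sum_{k=1}^K2^{-d\nu_k}\Big\}\le\mathcal R^*\le C\inf_{\nu\ge1}\Big\{\omega(\nu)+\exp(-c\nu^{1/d})+\frac\nu N\Big\}.$$
*Consequently, along any sequence of tests and sample sizes with $d,\Delta,\kappa$ fixed,*
$$\mathcal R^*\to0\quad\Longleftrightarrow\quad N\to\infty\ \text{ and }\ \omega(\nu)\to0\text{ for every fixed }\nu .$$
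*The upper bound is attained by the modified GNPC method on a subtest. The lower bound involving $\nu_k$ holds even for a DINA model with known parameters and uniformly distributed profiles.*

Thus, if a test permits consistent classification under that one fully known DINA model, it permits consistent classification under all the models considered. No calibration is needed, and $N$ may grow arbitrarily slowly. For bounded $K$, the condition says that every attribute has a diverging number of pure items. For growing $K$, it can hold with no pure items at all.

Whole profiles are also covered. If $K\to\infty$, $\min_k\nu_k\ge C\log^dK$ and $N/(K\log^dK)\to\infty$, then the GNPC method on a subtest has $\mathcal R_{\rm pat}\to0$.

### 3.2 Optimal Rates for Balanced Q-Matrices

Call $\mathbf Q$ *$(\nu,B)$-balanced* if $\nu_k\ge\nu\ge1$ for every $k$ and no attribute is required by more than $B\nu$ items.

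**Theorem 3 (Optimal exponent).**

*(a) Under Assumptions 1 and 2, if $\mathbf Q$ is $(\nu,B)$-balanced and $N\ge C_0\nu$, the modified GNPC estimator satisfies $\mathcal R\le Ce^{-c\nu}$.*

*(b) Let $\Delta\le1/(2d)$. For every $(\nu,B)$-balanced $\mathbf Q$ and every $N$,*
$$2^{-\min(B\nu,N)-1}\le\mathcal R^*\le Ce^{-c\min(\nu,N)} .$$
*The upper bound is attained by the modified GNPC method on a subtest. That classifier has $\mathcal R_{\rm pat}\to0$ if $K\to\infty$ and $\min(\nu,N)\ge(2/c)\log K$.*

*(c) Let $\Delta\le1/(2d)$. For any Q-matrices with $K\to\infty$ and $\min(N,2dJ/K)\le\frac12\log_2K$, the minimax pattern-wise risk tends to one.*

A balanced test has $J\le BK\nu$. Parts (b) and (c) therefore show that order $\log K$ is both the required sample size and the required number of items per attribute.

**Example 1.** Place $K>2m$ attributes on a circle. The first test has one item for each pair at distance at most $m$. The second has $m$ items for each adjacent pair. Both tests have $J=mK$, measure each attribute $2m$ times, and contain no pure item. Under the DINA model, neither distinguishes the zero profile from a profile with one mastered attribute.

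The first test is $(2m,1)$-balanced. Whole profiles are therefore consistently recovered when $m$ and $N$ are large multiples of $\log K$. The second test has $\nu_k=2$, so $\mathcal R^*\ge1/32$ for all $m$ and $N$.

### 3.3 A Nearly Linear-Time Method for Random Q-Matrices

The preceding results concern global minimizers. The following procedure avoids any search over profiles.

**Algorithm 1 (Peer comparison).**

1. For each $k$, scan the items in order and greedily build a sunflower $I_k$ of size $\nu$. Compute $S_{ik}=\nu^{-1}\sum_{j\in I_k}R_{ij}$.
2. Let $t=\lceil\frac12\log_2\min(N,K)\rceil$, and draw $n$ uniformly from $\{0,\dots,t-1\}$. Draw $n$ items independently, each by choosing $k$ uniformly and then $j\in I_k$ uniformly. Group the subjects by their answers to these items.
3. Set $\widehat\alpha_{ik}=1$ if $S_{ik}$ exceeds its average over the group of subject $i$, and $\widehat\alpha_{ik}=0$ otherwise.
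4. Repeat the following $\lceil\log_2K\rceil$ times. Let $\widehat m_{ijk}$ be the mean response to item $j$ among subjects whose current labels on $P_{jk}$ equal those of subject $i$. Simultaneously set $\widehat\alpha_{ik}=\mathbb 1\{S_{ik}>\nu^{-1}\sum_{j\in I_k}\widehat m_{ijk}\}$.

**Assumption 3.** The sets $\mathcal K_j$ are independent draws from a distribution $\pi$ on nonempty sets of size at most $d$. For some $B\ge1$, we have $\pi(S)\le BK^{-|S|}$ for every $S$ and $\sum_{S\ni k}\pi(S)\ge1/(BK)$ for every $k$.

The uniform distribution on sets of size $d$ is one example.

**Theorem 4 (Efficient recovery).** *Under Assumption 3, let $K\to\infty$, $\nu=\lceil C\log K\rceil$, $J\ge4BK\nu$ and $N\ge C\log K$, with $C$ sufficiently large. With probability tending to one over $\mathbf Q$, Algorithm 1 has $\mathcal R_{\rm pat}=o(1)$ uniformly over all models satisfying Assumptions 1 and 2. It uses $O(NK\log^2K)$ arithmetic operations.*

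The item parameters and the profile distribution may depend on $\mathbf Q$.

## 4 Discussion

Under Assumptions 1 and 2, attribute-wise consistency depends on whether most attributes are tested in many disjoint contexts. Pure items are one way to supply such contexts, and for bounded $K$ they are essentially the only way. The required sample size does not grow with $K$.

The results have limits. The Q-matrix is known, $d$ is bounded, and Assumption 2 excludes deterministic attribute hierarchies. The constants are large, especially in Theorem 4, and we report no simulations. For unbalanced tests, the upper and lower rates in Theorem 2 do not match. Whether a polynomial-time method is consistent for every test satisfying the condition of Theorem 2 is left open.

---

# Supplementary Material

Section A collects notation. Section B proves a stability result underlying the upper bounds in Theorems 1–3. Sections C–E prove the theorems.

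## A Preliminaries

From now on, $\mathbf A$ and $\alpha_i$ denote the true profiles. An *entry* is a pair $(i,k)$. Let $\mathcal E=\{(i,k):\widehat\alpha_{ik}\ne\alpha_{ik}\}$ and $H=|\mathcal E|$.

Fix $\nu$ and let $\mathcal G=\{k:\nu_k\ge\nu\}$. For each $k\in\mathcal G$, fix a sunflower $I_k$ of size $\nu$. Each item belongs to at most $d$ of these sunflowers. Define the two *levels* of attribute $k$ by
$$F_k^\Theta(b,\alpha)=\frac1\nu\sum_{j\in I_k}\theta_j(\alpha^{k\to b}),\qquad b\in\{0,1\}.$$
They do not depend on $\alpha_k$. Write
$$F_k=F_k^{\Theta^0},\qquad G_k(\alpha)=F_k(1,\alpha)-F_k(0,\alpha),\qquad g=\Delta\kappa^d/2,\qquad \epsilon=g/25 .$$

We use three elementary facts.

**(F1)** Conditionally on any collection of other attributes, an attribute equals one with probability in $[\kappa,1-\kappa]$. Hence a given pattern on at most $d$ attributes has conditional probability at least $\kappa^d$.

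**(F2)** If finitely many random variables satisfy $\mathbb E\sum_se^{Y_s}\le e^a$, then $\mathbb EY_{\widehat s}\le a$ for every random index $\widehat s$, by Jensen's inequality. We combine this with the bound $\sum_{T\subseteq S}e^{-L|T|}\le\exp(|S|e^{-L})$.

**(F3)** The averages of a $[0,1]$-valued function over nonempty sets $S$ and $S'$ differ by at most $|S\triangle S'|/|S|$.

**Lemma 1.** *For $k\in\mathcal G$, $\mathbb P\{G_k(\alpha_i)<g\}\le\exp(-\kappa^d\nu/8)$.*

**Proof.** Each petal has a pattern at which the effect of attribute $k$ is at least $\Delta$, and all effects are nonnegative. The petals are disjoint. By (F1), the number showing their favorable pattern stochastically dominates a $\mathrm{Binomial}(\nu,\kappa^d)$ variable. Apply Chernoff's bound. $\square$

## B A Stability Result

Let $\mathcal F$ be a finite nonrandom family of monotone parameter sets. Let $\Lambda:\mathcal F\to[0,\infty)$ satisfy $\sum_\Theta e^{-\Lambda(\Theta)}\le1$. Let $(\widehat{\mathbf A},\overline\Theta)$ be any random pair with $\overline\Theta\in\mathcal F$. Let $M$ count the entries with $k\in\mathcal G$ and
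$$|F_k^{\overline\Theta}(\widehat\alpha_{ik},\widehat\alpha_i)-F_k(\alpha_{ik},\alpha_i)|>2\epsilon .$$

**Proposition 1.** *Under Assumptions 1 and 2, the following hold with constants independent of $\mathcal F$ and $\Lambda$.*

*(a)* $\mathbb EH\le C\{NK\omega(\nu)+NKe^{-c\nu^{1/d}}+\mathbb E\Lambda(\overline\Theta)+\mathbb EM\}$.

*(b) If $\mathbf Q$ is $(\nu,B)$-balanced, then* $\mathbb EH\le C\{NKe^{-c\nu}+\mathbb E\Lambda(\overline\Theta)+\mathbb EM\}$.

### B.1 Outline of the proof

If a wrong label fits well, the fitted levels can match only one of the two true levels, and this reveals the true label. The fitted levels are averages, so they can be approximated from a small sample of the errors. Many well-fitting errors would therefore give a short description that predicts many hidden entries of $\mathbf A$. Assumption 2 rules this out.

Sampling against disjoint sets is an idea from Katz and Trevisan (2000). Step 5 follows the fingerprint-and-container approach that goes back to Kleitman and Winston (1982).

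### B.2 Proof of Proposition 1

For a set $\mathcal S$ of entries, let $\mathcal S_i=\{l:(i,l)\in\mathcal S\}$. Let $\Gamma(\mathcal S)$ consist of the entries $(i,k)$, $k\in\mathcal G$, for which more than $\epsilon\nu$ petals of $I_k$ meet $\mathcal S_i$.

We use auxiliary random sets of entries $V$, $U$ and, in Step 5, $U_0$. They are independent of each other and of $(\mathbf A,\widehat{\mathbf A},\overline\Theta)$, and they include entries independently. The inclusion probability is $\gamma=\epsilon/(2d)$ for $V$. For $U$, it is a number $\delta\in(0,1]$ chosen later.

**Step 1: Predictions.** Let $\widetilde{\mathbf A}$ be $\mathbf A$ with the entries in $V$ replaced by zero. Let $\mathcal X$ consist of the entries that have $k\notin\mathcal G$, have $G_k(\alpha_i)<g$, are counted by $M$, or lie in $\Gamma(V)$. The petals of a sunflower meet $V_i$ independently, each with probability at most $\epsilon/2$. Hoeffding's inequality and Lemma 1 give
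$$x:=\mathbb E|\mathcal X|\le NK\omega(\nu)+2NKe^{-c\nu}+\mathbb EM.\tag{B.1}$$

Put $u_{ik}(b)=F_k(b,\widetilde\alpha_i)$. Outside $\mathcal X$, this is within $\epsilon$ of $F_k(b,\alpha_i)$.

Consider any real array $v=(v_{ik}(b))$, indexed by $i\le N$, $k\in\mathcal G$ and $b\in\{0,1\}$. Call $b$ *plausible* at $(i,k)$ if $u_{ik}(b)$ is within $6\epsilon$ of $v_{ik}(0)$ or of $v_{ik}(1)$. If exactly one value is plausible, we say that $v$ *predicts* it. Let $\mathcal B(v)$ be the set of entries at which $v$ makes a prediction. Let $\mathcal Y(v)$ be the union of $\mathcal X$ and the entries at which
$$\max_b|v_{ik}(b)-F_k^{\overline\Theta}(b,\widehat\alpha_i)|>3\epsilon .$$
We claim that
$$\text{every false prediction lies in }\mathcal Y(v),\qquad\text{and}\qquad\mathcal E\subseteq\mathcal B(v)\cup\mathcal Y(v).\tag{B.2}$$

Take an entry outside $\mathcal Y(v)$ and drop its subscripts from $u$ and $v$. Then
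$$|u(\alpha_{ik})-v(\widehat\alpha_{ik})|\le\epsilon+2\epsilon+3\epsilon=6\epsilon .$$
So the true value is plausible, which proves the first claim. Now suppose that $\alpha_{ik}=1$ and $\widehat\alpha_{ik}=0$. Then
$$u(0)\le u(1)-g+2\epsilon\le v(0)-17\epsilon .$$
Monotonicity of $\overline\Theta$ gives $v(1)\ge v(0)-6\epsilon$. Thus $u(0)$ is at least $11\epsilon$ below both values of $v$, and $0$ is not plausible. The opposite error is symmetric. This proves (B.2).

**Step 2: Short descriptions predict little.** Let $\mathcal A$ be the $\sigma$-field generated by $\widetilde{\mathbf A}$ and the auxiliary sets. Suppose finitely many arrays $v^s$ and costs $\lambda_s\in[0,\infty]$ are $\mathcal A$-measurable, with $\sum_se^{-\lambda_s}\le e^a$ for a nonrandom $a$. Let $n_s^+$ and $n_s^-$ count the true and false predictions of $v^s$ inside $V$.

Condition on $\mathcal A$ and reveal the entries of $\mathbf A$ in $V$ one at a time. By (F1), each prediction is false with conditional probability at least $\kappa$. Since $(1-\kappa)(1+\kappa/2)+\kappa/2\le1$,
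$$\mathbb E\{(1+\kappa/2)^{n_s^+}2^{-n_s^-}\mid\mathcal A\}\le1 .$$
Put $\mu=\log(1+\kappa/2)$, so that $\mu+\log2\le1$. Apply (F2) to $\mu n_s^+-n_s^-\log2-\lambda_s$, and use the first part of (B.2). For every random $\widehat s$ of finite cost,
$$\mu\,\mathbb E|\mathcal B(v^{\widehat s})\cap V|\le\mathbb E|\mathcal Y(v^{\widehat s})|+\mathbb E\lambda_{\widehat s}+a.\tag{B.3}$$
Since $\mathbb E|\mathcal E\cap V|=\gamma\,\mathbb EH$, the second part of (B.2) gives
$$\mu\gamma\,\mathbb EH\le2\,\mathbb E|\mathcal Y(v^{\widehat s})|+\mathbb E\lambda_{\widehat s}+a.\tag{B.4}$$

**Step 3: Approximating the fitted levels.** For $\Theta\in\mathcal F$ and a set $T$ of entries, put $z_{il}=\mathbb 1\{(i,l)\in T\}/\delta$ and
$$v^{\Theta,T}_{ik}(b)=\frac1\nu\sum_{j\in I_k}\ \sum_{D\subseteq P_{jk}}\theta_j\big((\widetilde\alpha_i\oplus D)^{k\to b}\big)\prod_{l\in D}z_{il}\prod_{l\in P_{jk}\setminus D}(1-z_{il}).$$
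Here $\oplus D$ flips the coordinates in $D$. For fixed $(\Theta,T)$, this array is $\mathcal A$-measurable.

Let $\mathcal S\subseteq\mathcal E$ be determined by the variables other than $U$. Take $\Theta=\overline\Theta$ and $T=\mathcal S\cap U$, and condition on everything except $U$. The $z_{il}$ are then independent with means $\mathbb 1\{l\in\mathcal S_i\}$. Hence $v_{ik}^{\overline\Theta,T}(b)$ has mean $F_k^{\overline\Theta}(b,\widetilde\alpha_i\oplus\mathcal S_i)$. Outside $\Gamma(V)\cup\Gamma(\mathcal E\setminus\mathcal S)$, this mean is within $2\epsilon$ of $F_k^{\overline\Theta}(b,\widehat\alpha_i)$.

The $\nu$ summands indexed by $j$ are independent, because the petals are disjoint. Each is bounded in absolute value by $\prod_{l\in P_{jk}}(|z_{il}|+|1-z_{il}|)$. Its absolute value and its second moment are therefore at most $(5/\delta)^{d-1}$. Bernstein's inequality, with deviation $\epsilon$, yields
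$$\mathbb E|\mathcal Y(v^{\overline\Theta,\mathcal S\cap U})|\le x+\mathbb E|\Gamma(\mathcal E\setminus\mathcal S)|+4NK\exp\{-\nu\epsilon^2(\delta/5)^{d-1}/4\}.\tag{B.5}$$

**Step 4: Part (a).** Take $\mathcal S=\mathcal E$, $\delta=\nu^{-1/d}$ and $L=\mu\gamma/(2\delta)$. Give $s=(\Theta,T)$ the cost $\Lambda(\Theta)+L|T|$, so that $a=NKe^{-L}$. The index $\widehat s=(\overline\Theta,\mathcal E\cap U)$ has expected cost $\mathbb E\Lambda(\overline\Theta)+\mu\gamma\,\mathbb EH/2$. Since $\nu\delta^{d-1}=\nu^{1/d}$, part (a) follows from (B.1), (B.4) and (B.5).

**Step 5: Part (b).** Now $\omega(\nu)=0$, and each attribute lies in a petal of at most $dB\nu$ sunflowers. Double counting gives $|\Gamma(\mathcal S)|\le B_1|\mathcal S|$ with $B_1=dB/\epsilon$. We first construct a small set containing almost all errors, so that $T$ becomes cheaper to describe.

Let $\mathcal C_0(\Theta)=\mathcal B(v^{\Theta,\emptyset})$. We have $v^{\Theta,\emptyset}_{ik}(b)=F_k^\Theta(b,\widetilde\alpha_i)$, so $\mathcal Y(v^{\overline\Theta,\emptyset})\subseteq\mathcal X\cup\Gamma(\mathcal E)$. Levels do not depend on their own coordinate. Hence the events $(i,k)\in\mathcal C_0(\overline\Theta)$ and $(i,k)\in V$ are independent. By (B.2), and by (B.3) with costs $\Lambda$,
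$$\mathcal E\subseteq\mathcal C_0(\overline\Theta)\cup\mathcal X\cup\Gamma(\mathcal E),\qquad\mu\gamma\,\mathbb E|\mathcal C_0(\overline\Theta)|\le x+B_1\mathbb EH+\mathbb E\Lambda(\overline\Theta).\tag{B.6}$$

Choose a constant $m$ with $2B_1^2e^{-\epsilon m/8}\le\mu\gamma/4$. We may assume $\nu\ge m$, since otherwise (b) follows from $H\le NK$. Give $U_0$ the inclusion probability $m/\nu$.

For a set $T_0$ of entries, let $\mathcal C_1(T_0)$ consist of the $(i,k)$ for which at least $\epsilon m/2$ petals of $I_k$ meet $(T_0)_i$. Double counting gives $|\mathcal C_1(T_0)|\le2B_1\nu|T_0|/m$. By Chernoff's bound, an entry of $\Gamma(\mathcal E)$ lies outside $\mathcal C_1(\mathcal E\cap U_0)$ with conditional probability at most $e^{-\epsilon m/8}$.

Write $\mathcal C(\Theta,T_0)=\mathcal C_0(\Theta)\cup\mathcal C_1(T_0)$ and $\widehat{\mathcal C}=\mathcal C(\overline\Theta,\mathcal E\cap U_0)$. Then (B.6) gives
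$$\mathbb E|\mathcal E\setminus\widehat{\mathcal C}|\le x+B_1e^{-\epsilon m/8}\,\mathbb EH,\qquad\mathbb E|\widehat{\mathcal C}|\le B_2\{\mathbb EH+x+\mathbb E\Lambda(\overline\Theta)\},$$
where $B_2=2B_1+B_1/(\mu\gamma)$.

Take $\delta=\mu\gamma/(4B_2)$ and $L=\mu\gamma\nu/(4m)$. Give $s=(\Theta,T_0,T)$ the array $v^{\Theta,T}$. Its cost is
$$\lambda_s=\Lambda(\Theta)+L|T_0|+|\mathcal C(\Theta,T_0)\cap U|$$
if $T\subseteq\mathcal C(\Theta,T_0)\cap U$, and infinite otherwise. Summing first over $T$ shows that $a=NKe^{-L}$ is again admissible.

Use $\mathcal S=\mathcal E\cap\widehat{\mathcal C}$, which does not involve $U$, and $\widehat s=(\overline\Theta,\mathcal E\cap U_0,\mathcal S\cap U)$. Substitute (B.5) into (B.4). Multiples of $\mathbb EH$ arise on the right from the three terms
$$2B_1\mathbb E|\mathcal E\setminus\widehat{\mathcal C}|,\qquad L\,\mathbb E|\mathcal E\cap U_0|,\qquad\delta\,\mathbb E|\widehat{\mathcal C}| .$$
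Each coefficient is at most $\mu\gamma/4$. The remaining terms total at most $C\{x+\mathbb E\Lambda(\overline\Theta)+NKe^{-c\nu}\}$. Together with (B.1), this proves (b). $\square$

## C Proofs of Theorem 1 and Theorem 2

Let $\mathbf P=(\theta_j^0(\alpha_i))$, $\widehat{\mathbf P}=(\widehat\theta_j(\widehat\alpha_i))$ and $\xi=\mathbf R-\mathbf P$. Matrix norms are Frobenius norms. By Hoeffding's lemma, for every matrix $w$ that is fixed given $\mathbf A$,
$$\mathbb E(e^{\langle w,\xi\rangle}\mid\mathbf A)\le e^{\|w\|^2/8}.\tag{C.1}$$

### C.1 Proof of Theorem 1

**Step 1: The fit.** For a candidate $\mathbf A'$, consider the matrices whose $(i,j)$ entry is, for each $j$, a function of the restriction of $\alpha_i'$ to $\mathcal K_j$. Let $\Pi_{\mathbf A'}$ be the projection onto the span of these matrices and $\mathbf P$. Its rank is at most $2^dJ+1$.

The inequality $\ell(\widehat{\mathbf A},\widehat\Theta)\le\ell(\mathbf A,\Theta^0)$ gives $\|\widehat{\mathbf P}-\mathbf P\|^2\le2\langle\xi,\widehat{\mathbf P}-\mathbf P\rangle$. Hence $\|\widehat{\mathbf P}-\mathbf P\|\le2\|\Pi_{\widehat{\mathbf A}}\xi\|$.

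Let $Z$ be an independent standard Gaussian matrix. Conditionally on $\mathbf A$, (C.1) gives
$$\mathbb Ee^{\|\Pi_{\mathbf A'}\xi\|^2}=\mathbb Ee^{\sqrt2\langle\Pi_{\mathbf A'}Z,\xi\rangle}\le\mathbb Ee^{\|\Pi_{\mathbf A'}Z\|^2/4}\le2^{(2^dJ+1)/2}\le e^{2^dJ}.$$
Apply (F2), charging $L$ for each entry where $\mathbf A'$ differs from $\mathbf A$. For every $L>0$,
$$\mathbb E\|\widehat{\mathbf P}-\mathbf P\|^2\le4\,(L\,\mathbb EH+2^dJ+NKe^{-L}).\tag{C.2}$$

**Step 2: The labels.** On the items in $\bigcup_kI_k$, let $\overline\theta_j$ be $\widehat\theta_j$ rounded down to a multiple of $\epsilon$. On other items, set $\overline\theta_j=0$. Rounding preserves monotonicity, and we may take $\Lambda\equiv2^dK\nu\log(1+1/\epsilon)$.

At an entry counted by $M$, we have $\sum_{j\in I_k}(\widehat{\mathbf P}-\mathbf P)_{ij}^2>\nu\epsilon^2$. Therefore
$$M\le d\,\|\widehat{\mathbf P}-\mathbf P\|^2/(\nu\epsilon^2).\tag{C.3}$$
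Insert (C.2) and (C.3) into Proposition 1(a). Take $L$ to be a small constant multiple of $\nu$, so that the coefficient of $\mathbb EH$ on the right is at most $1/2$. Rearranging and dividing by $NK$ proves the theorem. $\square$

### C.2 Proof of Theorem 2

**Step 1: Upper bound.** If $\mathcal G$ is empty, the bound for this $\nu$ is trivial. Otherwise apply Theorem 1 to the subtest $\bigcup_kI_k$. It has at most $K\nu$ items and the same value of $\omega(\nu)$.

**Step 2: Lower bound from the design.** Take uniform profiles and DINA items with success probabilities $1/4$ and $3/4$. Reveal every entry of $\mathbf A$ except $\alpha_{ik}$. Suppose that at most $n$ responses still depend on $\alpha_{ik}$. The two possible response distributions can then be coupled to agree with probability at least $2^{-n}$. Hence
$$\text{the conditional error probability is at least }2^{-n-1}.\tag{C.4}$$

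Let $Z_k$ be the union of the petals of a largest sunflower for $k$. Then $|Z_k|\le(d-1)\nu_k$. By maximality, $Z_k$ meets every nonempty petal at $k$. With probability at least $2^{-(d-1)\nu_k}$, subject $i$ masters no attribute in $Z_k$. In that case only the pure items for $k$ depend on $\alpha_{ik}$, and there are at most $\nu_k$ of them. By (C.4), the error probability is at least $2^{-d\nu_k-1}$.

**Step 3: Lower bound from the sample size.** Keep the profiles uniform. Draw $y$ uniformly from $\{0,1\}^K$ and set
$$\theta_j^0(\alpha)=\frac1{2d}\sum_{k\in\mathcal K_j}(\alpha_k+y_k).$$
Every such model satisfies Assumption 1. The distribution of the responses depends on $(\mathbf A,y)$ only through the sums $\alpha_{ik}+y_k$. With probability $2^{-N}$, all sums in column $k$ equal one. In that case, given all the sums, the column is equally likely to be all zeros or all ones. The risk averaged over $y$ is thus at least $2^{-N-1}$.

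**Step 4: The equivalence.** Necessity follows because $K^{-1}\sum_k2^{-d\nu_k}\ge2^{-d\nu}\omega(\nu)$. For sufficiency, take the limit superior of the upper bound with $\nu$ fixed, and then let $\nu\to\infty$. $\square$

## D Proof of Theorem 3

For part (a), we describe the fitted parameters only near attributes with many errors. Let $\eta\in(0,1)$ be chosen later, and put $\tau=\eta\kappa^d/(4d)$. Only constants with subscript $\eta$ depend on it. Write
$$r=NK(\nu^2e^{-c_\eta N}+e^{-\eta\nu}).$$

**Step 1: Most items are fitted accurately.** A *cell* of item $j$ is the set of subjects with a given pattern on $\mathcal K_j$. Call the item *unlucky* if some true cell has fewer than $\kappa^dN/2$ members, or has a mean response more than $\eta/2$ from its true parameter. By the Chernoff and Hoeffding bounds, this has probability at most $Ce^{-c_\eta N}$.

Let $\mathcal H$ consist of the attributes that have more than $\tau N$ wrong entries or are required by an unlucky item. Since $J\le BK\nu$,
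$$\mathbb E|\mathcal H|\le\mathbb EH/(\tau N)+CK\nu e^{-c_\eta N}.\tag{D.1}$$

Call an item *light* if it requires no attribute in $\mathcal H$. Each fitted cell of a light item differs from the true cell by at most $d\tau N$ subjects. It is therefore nonempty, and by (F3) its mean response is within $\eta$ of the true parameter.

Clipping $\widehat\theta_j$ to $[\theta_j^0-\eta,\theta_j^0+\eta]$ preserves monotonicity and the range $[0,1]$. For a light item, any change made by this clipping would strictly reduce the loss. Hence $|\widehat\theta_j-\theta_j^0|\le\eta$ on every light item.

**Step 2: A nearby fit with a short description.** On light items, set $\overline\theta_j=\theta_j^0$ and $\theta_j^*=\widehat\theta_j$. On other items, let $\overline\theta_j$ be $\widehat\theta_j$ rounded down to a multiple of $\tau\eta$, and set $\theta_j^*=\theta_j^0$. Both parameter sets are monotone. Since $\ell(\widehat{\mathbf A},\widehat\Theta)\le\ell(\mathbf A,\Theta^*)$,
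$$\Xi:=\ell(\widehat{\mathbf A},\overline\Theta)-\ell(\mathbf A,\Theta^0)\le\{\ell(\widehat{\mathbf A},\overline\Theta)-\ell(\widehat{\mathbf A},\widehat\Theta)\}+\{\ell(\mathbf A,\Theta^*)-\ell(\mathbf A,\Theta^0)\}.$$
Consider the contribution of a pair $(i,j)$ to the right side.

- If $j$ is light and subject $i$ is correctly labeled on $\mathcal K_j$, the contribution is zero.
- The other pairs with $j$ light number at most $B\nu H$, and each contributes at most $4\eta$.
- The remaining pairs number at most $B\nu N|\mathcal H|$, and each contributes at most $2\tau\eta$.

By (D.1), $\mathbb E\Xi\le6B\eta\nu\,\mathbb EH+Cr$.

Let $\mathcal F$ consist of the parameter sets obtained as follows. Choose a set $\mathcal H'$ of attributes. On the items requiring one of them, replace $\theta_j^0$ by a monotone function whose values are multiples of $\tau\eta$. Define
$$\Lambda(\Theta)=Ke^{-\nu}+\{1+2^dB\log(1+1/(\tau\eta))\}\,\nu\min|\mathcal H'| ,$$
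where the minimum is over the sets $\mathcal H'$ that can produce $\Theta$. Then $\sum_\Theta e^{-\Lambda(\Theta)}\le1$. By (D.1),
$$\mathbb E\Lambda(\overline\Theta)\le C_\eta(\nu\,\mathbb EH/N+r).$$

**Step 3: Part (a).** For a fixed candidate $(\mathbf A',\Theta)$ with mean matrix $\mathbf P'$, (C.1) gives
$$\mathbb E\big[\exp\{\ell(\mathbf A,\Theta^0)-\ell(\mathbf A',\Theta)+\tfrac12\|\mathbf P'-\mathbf P\|^2\}\mid\mathbf A\big]\le1 .$$
Apply (F2), charging $\Lambda(\Theta)$ plus $\eta\nu$ per wrong entry. With $\overline{\mathbf P}=(\overline\theta_j(\widehat\alpha_i))$,
$$\tfrac12\mathbb E\|\overline{\mathbf P}-\mathbf P\|^2\le\mathbb E\Xi+\eta\nu\,\mathbb EH+\mathbb E\Lambda(\overline\Theta)+NKe^{-\eta\nu}.$$
As in (C.3), $M\le d\|\overline{\mathbf P}-\mathbf P\|^2/(\nu\epsilon^2)$. Proposition 1(b) now gives
$$\mathbb EH\le(C\eta+C_\eta\nu/N)\,\mathbb EH+C_\eta r+CNKe^{-c\nu}.$$
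Choose $\eta$ with $C\eta\le1/4$, and then $C_0\ge\max(1,4C_\eta)$. Part (a) follows.

**Step 4: Part (b).** We use the theorem of Beck and Fiala (1981). If each element lies in at most $t$ sets of a finite family, then weights in $[0,1]$ can be rounded to $\{0,1\}$ so that every set sum changes by at most $t$.

For $1\le\nu'\le\nu$, there is a $(\nu',5dB)$-balanced subtest. If $\nu'+2d>\nu$, the whole test qualifies. Otherwise, give each item weight $(\nu'+2d)/\nu$. Round with respect to the sets $I_k$ and $\{j:k\in\mathcal K_j\}$, using $t=2d$. Each sunflower retains at least $\nu'$ items, and each attribute retains at most $B(\nu'+2d)+2d\le5dB\nu'$ items.

Take $\nu'=\min(\nu,\lfloor N/C_0\rfloor)$, where $C_0$ corresponds to $5dB$, and apply (a). If $\nu'=0$, the upper bound is trivial. The lower bound follows from (C.4) with $n\le B\nu$, and from Step 3 of Section C.2.

**Step 5: Part (c).** In Step 3 of Section C.2, the columns are independent, also after conditioning on the sums. The probability of recovering a whole profile is therefore at most $(1-2^{-N-1})^K$.

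For the other case, put $n=2dJ/K$. At least $K/2$ attributes are required by at most $n$ items. Among them, greedily choose at least $K/\{2(1+dn)\}$ attributes, no two of which share an item. Use the DINA model of Section C.2 and reveal all other attributes. The remaining decision problems are independent. By (C.4), the success probability is at most
$$(1-2^{-n-1})^{K/\{2(1+dn)\}} .$$
If $\min(N,n)\le\frac12\log_2K$, the smaller of these two bounds tends to zero. $\square$

## E Proof of Theorem 4

### E.1 Outline of the proof

Step 1 establishes three properties of the design. Step 2 shows that a summary with boundedly many values approximately determines the levels. It uses sparse weak regularity (Frieze and Kannan, 1999; Coja-Oghlan, Cooper and Frieze, 2010). Step 3 analyzes the initial labels by the pinning argument (Montanari, 2008; Raghavendra and Tan, 2012). Step 4 removes the remaining errors by expansion, as in Sipser and Spielman (1996).

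Put $\epsilon_1=\kappa g/5$, $\gamma_1=\epsilon_1\kappa^d/(2d)$ and $\beta=\gamma_1/6$. All limits below are uniform over the models.

### E.2 Proof

**Step 1: The design.** Let $J_0=\lceil4BK\nu\rceil\le5BK\nu$. A row contains two given attributes with probability at most $dB/K^2$. The following three properties hold with probability tending to one.

*(i) All sunflowers are completed within the first $J_0$ items.* For large $K$, a new row extends an unfinished sunflower with probability at least $1/(BK)-d^2B\nu/K^2\ge1/(2BK)$. By Chernoff's bound, the total failure probability is at most $Ke^{-\nu/4}$.

*(ii) No box is too dense.* For $0\le s<d$, define a measure $\sigma_s$ on $[K]^{s+1}$, where $[K]=\{1,\dots,K\}$. For each $j\in I_k$ with $P_{jk}=\{l_1<\dots<l_s\}$, it puts mass $1/(K\nu)$ on $(k,l_1,\dots,l_s)$. A *box* is a product of subsets of $[K]$, and $\mathrm{vol}$ is the uniform probability measure.

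A row can be listed as a point of a given box with probability at most $B\,\mathrm{vol}(\text{box})$. Each row contributes at most $d$ points. Apply Hoeffding's inequality with deviation $J_0\nu^{-1/3}$, and take a union bound over at most $d2^{dK}$ boxes. For all boxes,
$$\sigma_s(\text{box})\le B_3\,\mathrm{vol}(\text{box})+\eta_K,\qquad B_3=5dB^2,\quad\eta_K=5dB\nu^{-1/3}.\tag{E.1}$$

*(iii) Small sets expand.* For $D\subseteq[K]$, let $\Psi(D)$ be the set of attributes for which more than $\beta\nu$ petals meet $D$. For some constant $\rho\in(0,1)$,
$$|\Psi(D)|\le\beta|D|\quad\text{whenever }|D|\le\rho K.\tag{E.2}$$
Otherwise choose $D'\subseteq\Psi(D)$ of size $w=\lfloor\beta|D|\rfloor+1$. At least $\beta\nu w/d$ of the first $J_0$ rows contain distinct attributes $k\in D'$ and $l\in D$. For fixed $D,D'$, the expected number of such rows is at most $5dB^2\rho\nu w$. For small $\rho$, the probability of this event is therefore at most
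$$(5ed^2B^2\rho/\beta)^{\beta\nu w/d}\le K^{-(3+1/\beta)w}.$$
For each value of $|D|$, there are at most $K^{(1+1/\beta)w}$ pairs $(D,D')$. The total failure probability is at most $1/K$.

Fix a design with these three properties.

**Step 2: A bounded summary.** We claim the following for each $\zeta>0$ and all large $K$. There are a function $W(\alpha)$ with at most $n_\zeta$ values and numbers $f_k(b,w)\in[0,1]$ such that
$$\frac1K\sum_{k,b}|F_k(b,\alpha)-f_k(b,W(\alpha))|\le\zeta\quad\text{for all }\alpha.\tag{E.3}$$
Here $n_\zeta$ depends only on $\zeta,d,B$.

Fix $s$, $b$ and $y\in\{0,1\}^s$. Define $\sigma$ from $\sigma_s$ by multiplying the mass of $(k,j)$ by the value of $\theta^0_j$ at $\alpha_k=b$ and petal pattern $y$. Fix $\zeta'>0$ and start from $h=0$. While some signed box indicator $\chi$ satisfies
$$\int\chi\,d\sigma-\int\chi h\,d\mathrm{vol}>\zeta',$$
replace $h$ by $h+\zeta'\chi$.

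Each update increases $\Phi(h)=\int h\,d\sigma-\frac12\int h^2\,d\mathrm{vol}$ by more than $\zeta'^2/2$. After $m$ updates, $|h|\le m\zeta'$, and $h$ is constant on each box of a partition into at most $2^{md}$ boxes. By (E.1),
$$\Phi(h)\le\int\big(B_3|h|-\tfrac12h^2\big)\,d\mathrm{vol}+m\zeta'2^{md}\eta_K\le\tfrac12B_3^2+m\zeta'2^{md}\eta_K .$$
Since $\eta_K\to0$, the process stops within $\lceil(B_3^2+1)/\zeta'^2\rceil$ updates for large $K$.

Let $D_a=\{l:\alpha_l=y_a\}$. The level $F_k(b,\alpha)$ is the sum over $(s,y)$ of $K\sigma(\{k\}\times D_1\times\dots\times D_s)$. Replace $\sigma$ by $h\,\mathrm{vol}$ in one such term. Averaged over $k$, the absolute error is at most $2\zeta'$. To see this, apply the stopping rule separately to the attributes with positive and with negative errors.

The resulting approximation depends on $\alpha$ through boundedly many proportions $|D\cap D_a|/K$, where $D$ is a side of a selected box. It has a bounded Lipschitz constant in these proportions. Let $W$ record them on a sufficiently fine grid. Taking $\zeta'$ small and clipping to $[0,1]$ proves (E.3).

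**Step 3: The initial labels.** Condition on the items drawn in the second step of Algorithm 1, and drop the subject index. Let $Z$ be the subject's answers to those items, and let $\overline S_k$ be the group average. Define
$$Y_k=f_k(\alpha_k,W),\qquad G_k'=f_k(1,W)-f_k(0,W),$$
$$p_k=\mathbb P(\alpha_k=1\mid W,Z),\qquad p_k'=\mathbb E\{\mathbb P(\alpha_k=1\mid\alpha_1,\dots,\alpha_{k-1})\mid W,Z\}.$$
By (F1), $p_k'\in[\kappa,1-\kappa]$. The remainder $S_k-\overline S_k-G_k(\alpha)(\alpha_k-p_k')$ is the sum of the five terms below. We bound their mean squares, averaged over subjects, attributes and the random draws. Here $I$ denotes mutual information.

1. The term $S_k-Y_k-\mathbb E(S_k-Y_k\mid W,Z)$ has mean square at most $2\zeta+1/(2\nu)$, by (E.3).
2. The term $(G_k'-G_k)(\alpha_k-p_k)$ has mean square at most $2\zeta$.
3. For $G_k(p_k'-p_k)$, the inequalities of Jensen and Pinsker and the chain rule give the bound
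$$\frac1{2K}\sum_kI(\alpha_k;W,Z\mid\alpha_1,\dots,\alpha_{k-1})\le\frac{\log n_\zeta+t}{2K}.$$
4. For $\mathbb E(S_k\mid W,Z)-\mathbb E(S_k\mid Z)$, the same inequalities give the bound $(2K\nu)^{-1}\sum_k\sum_{j\in I_k}I(R_j;W\mid Z)$. Extend the drawn items to an independent sequence $j_1,\dots,j_t$. The average of this bound over the draws is
$$\frac1{2t}\,\mathbb E\sum_{n=0}^{t-1}I(R_{j_{n+1}};W\mid R_{j_1},\dots,R_{j_n})\le\frac{\log n_\zeta}{2t}.$$
5. The term $\mathbb E(S_k\mid Z)-\overline S_k$ has mean square at most $2^t/N$. Indeed, there are at most $2^t$ groups. Given every subject's $Z$, the scores within a group are independent and identically distributed.

By Lemma 1, $G_k(\alpha)(\alpha_k-p_k')$ has the correct sign and magnitude at least $\kappa g$, except with probability $o(1)$. Markov's inequality bounds the initial attribute-wise risk by $C\zeta+o(1)$. Since $\zeta$ is arbitrary, that risk tends to zero.

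**Step 4: The iteration.** Let $m_{jk}(y)$ be the expected response to item $j$ given the pattern $y$ on $P_{jk}$. By (F1),
$$T_{ik}:=\frac1\nu\sum_{j\in I_k}m_{jk}(\alpha_i|_{P_{jk}})\in\big[F_k(0,\alpha_i)+\kappa G_k(\alpha_i),\ F_k(1,\alpha_i)-\kappa G_k(\alpha_i)\big].\tag{E.4}$$

Call subject $i$ *typical* if the initial row has at most $\gamma_1\rho K/3$ errors, and if, for every $k$,
$$G_k(\alpha_i)\ge g\qquad\text{and}\qquad|S_{ik}-F_k(\alpha_{ik},\alpha_i)|\le\epsilon_1 .$$
By Step 3, Lemma 1 and Hoeffding's inequality, the expected fraction of atypical subjects is at most $o(1)+3Ke^{-c\nu}=o(1)$. With probability tending to one, there are therefore at most $\gamma_1N/2$ of them.

Also, except with probability $CK\nu e^{-cN}=o(1)$, the following holds for every $k$, every $j\in I_k$ and every $y$. At least $\kappa^dN/2$ subjects have the true pattern $y$ on $P_{jk}$, and their mean response to item $j$ is within $\epsilon_1$ of $m_{jk}(y)$. We work on both events.

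Let $e_n$ be the largest number of errors in a typical row after $n$ rounds, and suppose $e_n\le\gamma_1\rho K/3$. At most $2e_n/\gamma_1$ columns contain more than $\gamma_1N$ errors. For a typical subject $i$, let $D_i$ consist of these columns and the errors of row $i$. Then $|D_i|\le3e_n/\gamma_1\le\rho K$.

If $P_{jk}$ misses $D_i$, the current comparison group of subject $i$ differs from the true one by at most $d\gamma_1N$ subjects. By (F3), $\widehat m_{ijk}$ is then within $2\epsilon_1$ of $m_{jk}(\alpha_i|_{P_{jk}})$. For $k\notin\Psi(D_i)$, the threshold used by the algorithm is thus within $2\epsilon_1+\beta\le3\epsilon_1$ of $T_{ik}$.

The margin in (E.4) is at least $5\epsilon_1$, and the error in $S_{ik}$ is at most $\epsilon_1$. The new label is therefore correct for every $k\notin\Psi(D_i)$. By (E.2),
$$e_{n+1}\le3\beta e_n/\gamma_1=e_n/2 .$$
After $\lceil\log_2K\rceil$ rounds, every typical row is correct. Hence $\mathcal R_{\rm pat}=o(1)$.

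The initialization and each round take $O(NK\nu)$ operations, which gives the stated running time. $\square$
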